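# A SHORT CONVERGENCE PROOF FOR THE LEVENBERG–MARQUARDT METHOD ON RANK-DEFICIENT PROBLEMS WITH SMALL RESIDUAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Ipsen, Kelley, and Pope on local convergence of the Levenberg–Marquardt method. As in their work, the residual is small and factors through a map onto independent parameters, so that the Jacobian has constant rank. The proof rests on one lemma from linear algebra and gives an explicit contraction factor for every value of the Levenberg parameter. The same lemma yields their error bound for a step computed from a truncated singular value decomposition, when the perturbation is at most a quarter of the smallest nonzero singular value.

**Key words.** nonlinear least squares, Levenberg–Marquardt algorithm, rank-deficient Jacobian, local convergence, truncated singular value decomposition

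**AMS subject classifications.** 65F20, 65H10, 65K10

## 1. Introduction.

The aim of this note is to simplify the analysis of rank-deficient nonlinear least squares problems by Ipsen, Kelley, and Pope [7]. Their convergence theorem [7, Theorem 2.5] says that, for a small residual and a Jacobian of constant rank, a Levenberg–Marquardt step taken near the solution manifold contracts the distance to that manifold. We prove this theorem and its companions [7, Theorem 2.2, Corollaries 2.3 and 2.6] with no additional hypotheses. We then obtain their other principal result, the bound for the truncated singular value decomposition (SVD) in [7, Theorem 3.2], from the same lemma.

### 1.1. The problem.

Given $R:\mathbb R^N\to\mathbb R^M$ with Jacobian $J$, we consider

$$\min_p f(p),\qquad f(p)=\tfrac12\|R(p)\|^2,$$

where $\|\cdot\|$ is the Euclidean or the spectral norm. If $J$ has full column rank, the local analysis is classical [4, section 10.2]: one multiplies the new error by the model Hessian $\nu I+J^TJ$ and estimates the product. If $J$ is rank-deficient, the model Hessian has the eigenvalue $\nu$, which may be zero, and this estimate gives no contraction.

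The proof in [7] expands the step, bounds the parameter $\nu$, and shows by a descent argument that the iterates approach the solution manifold. It then controls the null space component of the error by constructing a second solution with the Kantorovich theorem.

Later analyses start from an error bound. Bergou, Diouane, and Kungurtsev [3] give a simplified proof of linear convergence for a different algorithm, whose parameter is at least a fixed multiple of $\|R\|^2$. They estimate in turn the linearized residual, the step, and the new residual. For nonzero residuals their step estimate divides by the parameter, so it excludes $\nu=0$. Behling, Gonçalves, and Santos [1], and after them Filippozzi, Boos, Gonçalves, and Bazán [5], estimate the step and then the new gradient. They also treat changes of rank, which we do not, but their approach requires a small parameter.

Here we make the classical argument work directly. Adding a multiple of the null space projector to the model Hessian leaves the step unchanged and removes the small eigenvalue. The cost is one extra term, which is of second order because the error is normal to the solution manifold. The contraction then follows without any prior estimate of the step, the parameter, or the gradient.

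The ingredients are known. Completing $J^TJ$ by a projector is a standard device for generalized inverses [2]. Normality of the error at a nearest solution is used, for instance, by Zeng [9, proof of Lemma 3.4]. Our estimate of a null space component is the one that underlies Wedin's perturbation theory [8]. The identity for the predicted reduction and the summation of the steps in section 2.4 follow [7]. What we contribute is their combination in Lemma 2.1 and the resulting proofs.

### 1.2. Overview.

Section 2 contains the lemma and the convergence theory. Section 3 applies the lemma to the truncated SVD. An example in section 4 shows that the contraction factor is asymptotically attained. Beyond the SVD, we use only Taylor's theorem, the Lagrange multiplier rule, and Weyl's inequality. No result of [7] is assumed.

## 2. Convergence in exact arithmetic.

We describe the iteration in section 2.1, and give the assumptions and the lemma in section 2.2. We prove the contraction in section 2.3 and deduce convergence of the iterates in section 2.4.

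### 2.1. The iteration.

At the current point $p_c$ write $J=J(p_c)$ and $R=R(p_c)$. For $\nu\ge0$ the trial point is $p_t=p_c+s$, where

$$s=-(\nu I+J^TJ)^\dagger J^TR \tag{2.1}$$

and $\dagger$ denotes the Moore–Penrose inverse. Thus

$$s\in\operatorname{range}(J^T),\qquad (\nu I+J^TJ)s=-J^TR. \tag{2.2}$$

The actual and predicted reductions, and their ratio, are

$$ared=f(p_c)-f(p_t),\qquad pred=-\tfrac12s^TJ^TR,\qquad \rho=ared/pred.$$

The algorithm of [7] has constants $0<\omega_{down}<1<\omega_{up}$, $\ \nu_{min}\ge0$, and $0\le\mu_0<\mu_{low}\le\mu_{high}<1$. It applies the following rules.

1. If $\rho<\mu_{low}$, replace $\nu$ by $\max\{\omega_{up}\nu,\nu_{min}\}$.
2. If $\rho>\mu_{high}$, replace $\nu$ by $\omega_{down}\nu$.
3. If $\rho\ge\mu_{low}$ and now $\nu<\nu_{min}$, set $\nu=0$.
4. Accept $p_t$ if $\rho\ge\mu_0$. Otherwise try again with the new $\nu$.

We write $p_n$ and $\nu_n$ for the point and the parameter at the start of iteration $n\ge0$. If an iterate is a solution, the sequences are constant from then on.

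### 2.2. Assumptions and a lemma.

As in [7], let $R=\tilde R\circ B$, where $B:\mathbb R^N\to\mathbb R^k$ and $\tilde R:\mathbb R^k\to\mathbb R^M$, and let $\|\tilde R\|$ have a unique minimizer $b^*$, which lies in the range of $B$. Set

$$R^*=\tilde R(b^*),\quad \mathcal Z=B^{-1}(b^*),\quad d(p)=\operatorname{dist}(p,\mathcal Z),\quad \mathcal Z_\delta=\{p\mid d(p)\le\delta\}.$$

*Assumption* 2.1. There are positive constants $\delta,\gamma,\bar\sigma_k,\bar\sigma_1$ such that on $\mathcal Z_\delta$

1. $B$ and $\tilde R$ are continuously differentiable, $B'(p)$ has full row rank, and $\tilde R'(B(p))$ has full column rank;
2. $J$ is Lipschitz continuous with constant $\gamma$;
3. the $k$ nonzero singular values of $J$ lie in $[\bar\sigma_k,\bar\sigma_1]$.

These conditions and constants are all part of the setting of [7, section 2.2]. The lower bound on the gradient outside $\mathcal Z_\delta$, also assumed there, is not needed.

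By continuity of $B$, the set $\mathcal Z$ is closed, so nearest points exist. If the segment from $p$ to $q$ lies in $\mathcal Z_\delta$, Taylor's theorem gives

$$\|R(q)-R(p)\|\le\bar\sigma_1\|q-p\|,\qquad \|R(q)-R(p)-J(p)(q-p)\|\le\tfrac\gamma2\|q-p\|^2. \tag{2.3}$$

We keep the notation

$$\eta(\nu)=\max_{\bar\sigma_k\le\sigma\le\bar\sigma_1}\frac{\sigma}{\nu+\sigma^2}$$

of [7], and measure the size of the residual and of the error by the single quantity

$$\kappa(p)=\gamma\left(\|R^*\|+\tfrac32\bar\sigma_1d(p)\right).$$

The lemma says that a vector which nearly satisfies both conditions in (2.2) is close to the step.

**LEMMA 2.1.** *Let $J$ be a matrix whose nonzero singular values lie in $[\bar\sigma_k,\bar\sigma_1]$, let $R$ be a vector, let $\nu\ge0$, and define $s$ by (2.1). If a matrix $A$ and vectors $x,u,v,w$ satisfy*

$$x=A^Tw,\qquad \nu x+J^T(R+Jx)=u+J^Tv,$$

*then*

$$\|x-s\|\le\eta(\nu)\|v\|+\frac{\|u\|+\bar\sigma_k^2\|A-J\|\|w\|}{\nu+\bar\sigma_k^2}.$$

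*Proof.* Let $Q$ be the orthogonal projector onto the null space of $J$, and put

$$H=\nu I+J^TJ+\bar\sigma_k^2Q.$$

On $\operatorname{range}(J^T)$ the symmetric matrix $H$ has the eigenvalues $\nu+\sigma_i^2$, where $\sigma_i$ are the nonzero singular values of $J$. On the null space it equals $(\nu+\bar\sigma_k^2)I$. Hence $\|H^{-1}\|\le1/(\nu+\bar\sigma_k^2)$ and $\|H^{-1}J^T\|\le\eta(\nu)$.

Since $QJ^T=0$, we have $Qx=Q(A-J)^Tw$, and (2.2) gives $Hs=-J^TR$. Therefore

$$H(x-s)=J^Tv+u+\bar\sigma_k^2Q(A-J)^Tw.$$

Multiply by $H^{-1}$ and take norms. □

### 2.3. The step contracts the distance to the solution manifold.

We apply the lemma to the step that would land exactly on a nearest solution.

**THEOREM 2.2.** *Let Assumption 2.1 hold, let $p_c\in\mathcal Z_\delta$, and let $p^*\in\mathcal Z$ be a point nearest to $p_c$. Then for every $\nu\ge0$,*

$$d(p_t)\le\|p_t-p^*\|\le\frac{\nu+\kappa(p_c)}{\nu+\bar\sigma_k^2}\,d(p_c). \tag{2.4}$$

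*In particular, the factor is less than one whenever $\kappa(p_c)<\bar\sigma_k^2$.*

*Proof.* Put $x=p^*-p_c$, $\ d=\|x\|$, and $J_*=J(p^*)$. The segment from $p_c$ to $p^*$ lies in $\mathcal Z_\delta$, and $\|J-J_*\|\le\gamma d$.

The point $p^*$ minimizes $\frac12\|z-p_c\|^2$ subject to $B(z)=b^*$, and $B'(p^*)$ has full row rank. By the Lagrange multiplier rule, $x\in\operatorname{range}(B'(p^*)^T)$. This range equals that of $J_*^T=B'(p^*)^T\tilde R'(b^*)^T$, because $\tilde R'(b^*)^T$ is onto. Hence

$$x=J_*^Tw\qquad\text{for some } w \text{ with } \|w\|\le d/\bar\sigma_k.$$

The point $p^*$ also minimizes $f$, so $J_*^TR^*=0$. Therefore $\nu x+J^T(R+Jx)=u+J^Tv$, where

$$u=\nu x+(J-J_*)^TR^*,\qquad v=R+Jx-R^*.$$

Here $\|u\|\le(\nu+\gamma\|R^*\|)d$, and $\|v\|\le\gamma d^2/2$ by (2.3). Since $x-s=p^*-p_t$, Lemma 2.1 with $A=J_*$ gives

$$\|p_t-p^*\|\le\left(\frac{\gamma\eta(\nu)d}{2}+\frac{\nu+\gamma\|R^*\|+\gamma\bar\sigma_kd}{\nu+\bar\sigma_k^2}\right)d.$$

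Now use $\eta(\nu)\le\bar\sigma_1/(\nu+\bar\sigma_k^2)$ and $\bar\sigma_k\le\bar\sigma_1$. □

This proves [7, Theorem 2.5]. If $\kappa(p_c)\le\kappa_0<\bar\sigma_k^2$ and $\nu\le\bar\nu$, the factor in (2.4) is at most

$$\alpha=\frac{\bar\nu+\kappa_0}{\bar\nu+\bar\sigma_k^2}<1. \tag{2.5}$$

The admissible neighborhood and residual do not depend on $\bar\nu$. The factor must depend on it, because $s\to0$ as $\nu\to\infty$.

### 2.4. Convergence of the iterates.

It remains to check that the algorithm accepts the steps and keeps $\nu$ bounded. This is easy now that the trial point is known to stay near $\mathcal Z$.

**LEMMA 2.3.** *Let Assumption 2.1 hold, let $p_c\in\mathcal Z_\delta\setminus\mathcal Z$, and let $\kappa=\kappa(p_c)<\bar\sigma_k^2$. Then for every $\nu\ge0$ we have $pred>0$ and*

$$\rho\ge1-\frac{\max\{\kappa-\nu,0\}}{\bar\sigma_k^2}.$$

*Proof.* By Theorem 2.2, $p_t$ is strictly closer to $p^*$ than $p_c$ is. So $s\ne0$, and both points lie in the closed ball of radius $d(p_c)$ about $p^*$, which is contained in $\mathcal Z_\delta$. By (2.3), $\gamma\|R(p_t)\|\le\kappa$, and $\Delta=R(p_t)-R-Js$ satisfies $\|\Delta\|\le\gamma\|s\|^2/2$. Hence

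$$\|R+Js\|^2=\|R(p_t)-\Delta\|^2\ge\|R(p_t)\|^2-\kappa\|s\|^2.$$

From (2.2) we get $2\,pred=\|Js\|^2+\nu\|s\|^2\ge\bar\sigma_k^2\|s\|^2>0$, and then

$$\|R\|^2-\|R+Js\|^2=2\,pred+\nu\|s\|^2.$$

Adding the two displays gives $2\,ared\ge2\,pred+(\nu-\kappa)\|s\|^2$. Divide by $2\,pred$. □

**COROLLARY 2.4.** *Let Assumption 2.1 hold, let $\nu_0\ge0$, and let $p_0\in\mathcal Z_\delta$ satisfy $\kappa_0=\kappa(p_0)<(1-\mu_0)\bar\sigma_k^2$. Put $\bar\nu=\max\{\nu_0,\nu_{min},\omega_{up}\kappa_0\}$ and define $\alpha$ by (2.5). Then no trial point is rejected, $\nu_n\le\bar\nu$, and the iterates converge to a point $p_\infty\in\mathcal Z$, with*

$$d(p_{n+1})\le\alpha\,d(p_n),\qquad d(p_n)\le\|p_n-p_\infty\|\le\frac{1+\alpha}{1-\alpha}\,d(p_n). \tag{2.6}$$

*Suppose in addition that no iterate lies in $\mathcal Z$. If $\gamma\|R^*\|<(1-\mu_{high})\bar\sigma_k^2$, then $\nu_n\to0$. If $R^*=0$, then $p_n\to p_\infty$ q-superlinearly.*

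*Proof.* Assume inductively that $d(p_n)\le d(p_0)$ and $\nu_n\le\bar\nu$. We may suppose $p_n\notin\mathcal Z$. Lemma 2.3 gives $\rho>\mu_0$, so the step is accepted, and Theorem 2.2 gives $d(p_{n+1})\le\alpha d(p_n)$. The parameter can increase only if $\rho<1$, which by Lemma 2.3 requires $\nu_n<\kappa_0$. Thus $\nu_{n+1}\le\bar\nu$, and the induction is complete.

The triangle inequality through a solution nearest to $p_n$ gives, with (2.4),

$$\|p_{n+1}-p_n\|\le(1+\alpha)d(p_n).$$

Summing a geometric series shows that $\{p_n\}$ converges and proves the upper bound in (2.6). The limit lies in the closed set $\mathcal Z$, which gives the lower bound.

Finally, $\kappa(p_n)\to\gamma\|R^*\|$. If this limit is less than $(1-\mu_{high})\bar\sigma_k^2$, Lemma 2.3 shows that eventually $\rho>\mu_{high}$, so that $\nu_{n+1}\le\omega_{down}\nu_n$. If $R^*=0$, the factor in (2.4) therefore tends to zero, and (2.6) transfers this rate to $\|p_n-p_\infty\|$. □

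To recover the statements in [7], choose positive $\delta_0\le\delta$ and $r^*$ with

$$\gamma\left(r^*+\tfrac32\bar\sigma_1\delta_0\right)<(1-\mu_{high})\bar\sigma_k^2,$$

and let $\|R^*\|\le r^*$. Lemma 2.3 gives $ared>\mu_{high}\,pred$ on $\mathcal Z_{\delta_0}\setminus\mathcal Z$ for every $\nu\ge0$. Corollary 2.4 gives $\nu_n\to0$ for any run that starts in $\mathcal Z_{\delta_0}$ and does not terminate. So [7, Theorem 2.2] holds with any $\nu_{max}>0$. Corollary 2.4 also contains [7, Corollaries 2.3 and 2.6], and the condition $\nu_n\to0$, assumed there for superlinear convergence, is automatic.

## 3. The trial step from a truncated SVD.

Let $J$ be an $M\times N$ matrix of rank $k$ whose nonzero singular values lie in $[\bar\sigma_k,\bar\sigma_1]$. Let $R\in\mathbb R^M$ and $\nu\ge0$, and define $s$ by (2.1). Suppose that only $J+E$ is available. Keeping its $k$ largest singular values gives the matrix $\tilde J=\tilde U_1\tilde\Sigma_1\tilde V_1^T$ and the step

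$$\tilde s=-(\nu I+\tilde J^T\tilde J)^\dagger\tilde J^TR.$$

The analysis in [7] constructs the rotations between the exact and the perturbed singular subspaces. We apply Lemma 2.1 to $x=\tilde s$ instead.

**THEOREM 3.1.** *If $\|E\|\le\bar\sigma_k/4$, then*

$$\|\tilde s-s\|\le\left[\eta(\nu)\|\tilde s\|+\frac{4\|R\|}{\nu+\bar\sigma_k^2}\right]\|E\|.$$

*Proof.* Weyl's inequality [6, Corollary 8.6.2] states that $|\sigma_i(J+E)-\sigma_i(J)|\le\|E\|$ for all $i$. So the discarded singular values are at most $\|E\|$, whence $\|\tilde J-J\|\le2\|E\|$, and the retained ones are at least $\frac34\bar\sigma_k$.

Since $(J+E)^T\tilde U_1=\tilde V_1\tilde\Sigma_1$, we have

$$\tilde s=(J+E)^Tw,\qquad w=-\tilde U_1(\nu I+\tilde\Sigma_1^2)^{-1}\tilde U_1^TR,\qquad \bar\sigma_k^2\|w\|\le\tfrac{16}{9}\|R\|.$$

Put $r=R+\tilde J\tilde s$. The step $\tilde s$ minimizes $\|R+\tilde Jy\|^2+\nu\|y\|^2$ over $y$, so $\nu\tilde s=-\tilde J^Tr$ and $\|r\|\le\|R\|$. Moreover $\tilde J\tilde s=(J+E)\tilde s$, because $\tilde s\in\operatorname{range}(\tilde V_1)$. Therefore

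$$\nu\tilde s+J^T(R+J\tilde s)=(J-\tilde J)^Tr-J^TE\tilde s.$$

Apply Lemma 2.1 with $A=J+E$, $\ u=(J-\tilde J)^Tr$, and $v=-E\tilde s$, and note that $2+\frac{16}{9}<4$. □

The bound of [7, Theorem 3.2] follows at once. Here $\|\cdot\|_F$ is the Frobenius norm.

**COROLLARY 3.2.** *Let $\theta=2/(\bar\sigma_k-2\|E\|)$ be positive, and let $\theta\|E\|_F<1$. Then*

$$\|\tilde s-s\|\le\left[2\eta(\nu)\|\tilde s\|+\left(\frac1{\nu+\bar\sigma_k^2}+2\eta(\nu)\theta\right)\|R\|\right]\|E\|_F+\omega\|E\|_F^2,$$

*where $\omega=\|\tilde s\|/(\nu+\bar\sigma_k^2)+2\eta(\nu)\theta^2\|R\|$. The bound also holds with $\omega=0$.*

*Proof.* Since $\|E\|\le\|E\|_F$, the hypothesis implies $\|E\|<\bar\sigma_k/4$. From $\eta(\nu)\ge\bar\sigma_k/(\nu+\bar\sigma_k^2)$ and $\theta\ge2/\bar\sigma_k$ we get $2\eta(\nu)\theta\ge4/(\nu+\bar\sigma_k^2)$. Now apply Theorem 3.1. □

Theorem 3.1 differs from the full-rank bound in [7, Theorem 3.1] only by the factor 4. It says nothing about larger perturbations or about truncation at the wrong rank.

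## 4. An example.

Let $p=(b,c)^T$, let $0\le\tau\le1$, and take

$$B(p)=b,\qquad \tilde R(b)=\begin{pmatrix}b\\ b^2/2-\tau\end{pmatrix}.$$

Then $b^*=0$, $\ d(p)=|b|$, and $\|R^*\|=\tau$. Assumption 2.1 holds with $k=1$, $\ \gamma=\bar\sigma_k=1$, and $\bar\sigma_1=\sqrt{1+\delta^2}$. For $b\ne0$, formula (2.1) gives

$$\frac{d(p_t)}{d(p_c)}=\frac{\nu+\tau+b^2/2}{\nu+1+b^2}\ \longrightarrow\ \frac{\nu+\gamma\|R^*\|}{\nu+\bar\sigma_k^2}\qquad\text{as } b\to0.$$

The factor in (2.4) has the same limit, so it is asymptotically attained for every $\nu\ge0$. For $\tau=1$ the limit is one. Hence the condition $\gamma\|R^*\|<\bar\sigma_k^2$ for a uniform contraction near $\mathcal Z$ cannot be relaxed to allow equality.
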